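# A Short Correctness Proof of the FPTAS for Dynamic Multiobjective Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Maristany de las Casas, Borndörfer, Kraus and Sedeño-Noda showed that their algorithm MD-FPTAS computes a $(1+\varepsilon)$-cover of the efficient paths in a graph with dynamic costs. The arc cost functions are assumed to be positive, continuous, piecewise linear and FIFO, with non-negative intercepts in every objective but the first. We give a short, self-contained proof under the same assumptions. It rests on two facts: the intercept condition makes a certain ratio monotone, and the final output accounts for all of its own one-arc extensions. The cover guarantee needs neither subpath efficiency nor any knowledge of the order in which paths are processed.

**Keywords:** multiobjective shortest paths; time dependent shortest paths; approximation schemes; subhomogeneous functions

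## 1. Introduction

In the Dynamic Multiobjective Shortest Path (Dyn-MOSP) problem, the cost of an arc in each objective depends on the cost accumulated so far. For an aircraft, for instance, travel time depends on the clock, and fuel burn depends on the fuel already used. Since there can be exponentially many efficient paths, one looks for a small set that approximates all of them.

Maristany de las Casas, Borndörfer, Kraus and Sedeño-Noda [1] designed the label setting algorithm MD-FPTAS for this purpose. Their main theorem ([1], Theorem 2) says that it returns a $(1+\varepsilon)$-cover if the arc cost functions are positive, continuous, piecewise linear and FIFO, and have non-negative intercepts in all objectives but the first. We reprove this theorem for the same algorithm, simplifying each of the three parts of the original argument.

- The proof in [1] follows a label through its insertions into the queue, its replacements and its rediscoveries ([1], Lemma 2). We inspect a single iteration, the last one that could affect the label.
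- The inequality for dynamic costs is obtained in [1] from three cases and the choice of a steepest piece ([1], Lemma 3). We obtain it from the monotonicity of $\beta/\tau$.
- The induction in [1] runs over efficient paths, uses subpath efficiency and has a base case that requires its own analysis of the queue. Ours runs over all paths, starts at the empty path, and its step is one chain of inequalities.

No result of [1] is used.

### 1.1. Literature Review

Hansen [2] showed that efficient sets can be exponentially large, and Papadimitriou and Yannakakis [3] showed that small approximate sets exist. The geometric grid used here, and the induction that loses one grid factor per arc, come from Tsaggouris and Zaroliagis [4]. Breugem et al. [5] carried both over to label setting algorithms, and Kraus [6] gave a general method for turning such algorithms into approximation schemes. We keep the outline of that induction. For dynamic costs, the proof in [1] is the only one we know.

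Our other tools are also familiar from elsewhere. Woeginger [7] derived approximation schemes from dynamic programs whose transitions preserve multiplicative closeness. That monotone subhomogeneous maps preserve such closeness is standard in power control [8] and in nonlinear Perron–Frobenius theory [9]. Our Lemma 2 is a rounded, multiobjective analogue of the classical optimality conditions for distance labels [10]. Omitting the first objective from dominance tests is known as dimensionality reduction [11,12], and the extraction order of an exact static relative of the algorithm is analyzed in [13]. Our contribution is to reduce the theorem of [1] to these elementary ideas.

### 1.2. Outline

Section 2 fixes the problem and the assumptions. Section 3.1 describes the algorithm, and Section 3.2 contains the entire proof of termination and of the cover guarantee. Section 3.3, on which that proof does not depend, justifies the constant time dominance test for two objectives and bounds the running time.

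## 2. Dynamic Multiobjective Shortest Path Problems

An instance consists of a digraph $G=(V,A)$ with $n\ge 2$ nodes and $m$ arcs, a source $s$, initial costs $\tau_0\in\mathbb R^d_{\ge0}$ with $d\ge2$, and functions $c_{a,j}:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ for $a\in A$ and $j\in\{1,\dots,d\}$. Vectors are compared componentwise.

**Paths and costs.** Put $\hat c_{a,j}(\tau):=\tau+c_{a,j}(\tau)$ and $\hat c_a(x):=(\hat c_{a,j}(x_j))_{j=1}^d$. All paths start at $s$ and may repeat nodes. A *$v$-path* is a path that ends at $v$. The empty path costs $\tau_0$, and appending an arc $a$ to a path $p$ gives
$$c(p\circ a):=\hat c_a(c(p)).$$

The next definition collects the hypotheses of ([1], Theorem 2).

**Definition 1** (Admissible instance)**.** *An instance is admissible if*

1. *every $c_{a,j}$ is positive, continuous and piecewise linear, with finitely many pieces;*
2. *every $\hat c_{a,j}$ is non-decreasing (the FIFO property);*
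3. *for $j\ge2$, every piece $\tau\mapsto\alpha\tau+\beta$ of $c_{a,j}$ has intercept $\beta\ge0$.*

We consider admissible instances throughout. In particular,
$$x\le \hat c_a(x)\qquad\text{and}\qquad x\le y\ \Longrightarrow\ \hat c_a(x)\le\hat c_a(y). \tag{1}$$

**Definition 2** (Cover)**.** *Sets $L_v$ of $v$-paths, $v\in V$, form a $(1+\varepsilon)$-cover of a set $P$ of paths if, for every $v$-path $p\in P$, some $q\in L_v$ satisfies $c(q)\le(1+\varepsilon)c(p)$.*

A minimum complete set of efficient paths contains, for every $v$, one $v$-path for each minimal cost vector of $v$-paths. We will cover all paths, and hence every such set.

## 3. The MD-FPTAS for Dynamic Costs

### 3.1. Description of the Algorithm

**Rounding.** Given $\varepsilon>0$, let
$$r:=(1+\varepsilon)^{1/(n-1)},\qquad R:=\operatorname{diag}(1,r,\dots,r).$$
Let $c_j^{\min}>0$ be the least value taken by any $c_{a,j}$. For $j\ge2$, define
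$$\operatorname{pos}_j(x):=1+\left\lfloor\log_r (x_j/c_j^{\min})\right\rfloor,$$
with value $-\infty$ if $x_j=0$. Write $x\preceq_{\rm pos}y$ if $x_1\le y_1$ and $\operatorname{pos}(x)\le\operatorname{pos}(y)$. The floor function is monotone and lowers its argument by less than one, so
$$x\le y\ \Longrightarrow\ x\preceq_{\rm pos}y\ \Longrightarrow\ x\le Ry. \tag{2}$$

**Data.** We identify labels with the paths they encode. The algorithm keeps

- for each node $v$, a list $L_v$ of *permanent* $v$-paths;
- a queue $Q$ holding at most one $v$-path for each $v$;
- for each arc $(u,v)$, a pointer into $L_u$, initially at the first position.

An *extension* is a path $p\circ a$ with $a=(u,v)$ and $p\in L_u$. It is *closed* if $c(q)\preceq_{\rm pos}c(p\circ a)$ for some $q\in L_v$, and *open* otherwise. The lists only grow, so a closed extension stays closed.

**Iterations.** At the start, the lists are empty and $Q$ contains the empty path. While $Q\neq\emptyset$, the algorithm performs three steps.

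1. *Extraction.* Remove a path $p^*$ of lexicographically least cost from $Q$. If it ends at $v$, append it to $L_v$.
2. *nextCandidateLabel.* For each arc $a=(u,v)$, advance its pointer through $L_u$ past paths whose extension along $a$ is closed. If the pointer stops at a path $p$, then $p\circ a$ is a candidate. If there are candidates, insert a lexicographically least one into $Q$.
3. *propagate.* For each arc $a=(v,w)$ with $p^*\circ a$ open, insert $p^*\circ a$ if $Q$ has no $w$-path. If $Q$ has a lexicographically larger $w$-path, replace it by $p^*\circ a$.

The output is $(L_v)_{v\in V}$.

This is the MD-FPTAS of [1], up to bookkeeping that does not affect which paths are extracted. There, the empty path is stored twice, and a pointer may retest a closed extension. Also, $\operatorname{pos}_j$ of a zero cost is $0$ there. This changes no test, because every extension has all $\operatorname{pos}_j\ge1$. The shortcut used in [1] to perform the test when $d=2$ is treated in Section 3.3.

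### 3.2. Correctness

The first lemma says that traversing an arc does not amplify a relative error.

**Lemma 1.** *For every arc $a$, every $x\in\mathbb R^d_{\ge0}$ and every integer $k\ge0$, we have $\hat c_a(R^kx)\le R^k\hat c_a(x)$.*

**Proof.** The first components are equal, so let $j\ge2$. On each piece, $\hat c_{a,j}(\tau)/\tau=1+\alpha+\beta/\tau$ is non-increasing, since $\beta\ge0$. By continuity, this ratio is non-increasing on all of $(0,\infty)$. For $x_j>0$, compare its values at $x_j$ and $r^kx_j$. For $x_j=0$, the claim is $\hat c_{a,j}(0)\le r^k\hat c_{a,j}(0)$, which is clear. □

The second lemma contains all that we need to know about the algorithm.

**Lemma 2.** *The MD-FPTAS makes only simple paths permanent and terminates. At termination, every extension is closed.*

**Proof.** A nonempty $v$-path $q$ is open when it enters $Q$. It is still open if it is later extracted, since $L_v$ cannot change in between. Hence $q$ is not already in $L_v$. Nor does $q$ visit $v$ twice: its proper prefixes are permanent, and one ending at $v$ would close $q$ by (1) and (2). By induction, each iteration extracts a new simple path, so the algorithm terminates.

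Suppose that an extension $p\circ a$, with $a=(u,v)$, is open at termination. Then it was never closed, so the pointer of $a$ never passed $p$. Consider the last iteration that extracts either $p$ or a $v$-path. If it extracts a $v$-path, Step 2 finds a candidate, because the pointer of $a$ stops at $p$ at the latest. Otherwise it extracts $p$, and Step 3 processes $p\circ a$. Either way, the iteration leaves a $v$-path in $Q$. No $v$-path is extracted afterwards, so $Q$ never becomes empty, a contradiction. □

**Theorem 1** ([1], Theorem 2)**.** *On an admissible instance and for any $\varepsilon>0$, the MD-FPTAS terminates, and for every $v$-path $p$ there is a $q\in L_v$ with*
$$c_1(q)\le c_1(p)\qquad\text{and}\qquad c_j(q)\le(1+\varepsilon)\,c_j(p)\quad(j\ge2).$$
*In particular, the output is a $(1+\varepsilon)$-cover of every minimum complete set of efficient paths.*

**Proof.** Lemma 2 gives termination. We show by induction on $k$ that, for every $v$-path $p$ with $k$ arcs, some $q\in L_v$ satisfies $c(q)\le R^kc(p)$.

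For $k=0$, take the empty path. If $q$ serves for $p$, and $a$ is an arc from $v$ to $w$, then $q\circ a$ is closed by some $q'\in L_w$ by Lemma 2. Applying (2), (1) and Lemma 1 in turn,
$$c(q')\ \le\ R\,\hat c_a(c(q))\ \le\ R\,\hat c_a\big(R^kc(p)\big)\ \le\ R^{k+1}c(p\circ a).$$
This completes the induction.

By (1), deleting a cycle from a path does not increase its cost. We may therefore assume $k\le n-1$, and then $R^k\le\operatorname{diag}(1,1+\varepsilon,\dots,1+\varepsilon)$. □

**Remark 1.** *The proof never uses the lexicographic order. Of the maps $\hat c_a$, it uses only (1) and the inequality of Lemma 1. Theorem 1 therefore holds, with any fixed positive constants $c_j^{\min}$, for all maps $\hat c_a:\mathbb R^d_{\ge0}\to\mathbb R^d_{\ge0}$ with these properties, even if they are nonlinear or couple the objectives.*

### 3.3. Complexity

The order of extraction matters only for efficiency.

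**Lemma 3.** *After each extraction, $c_1(p)\le c_1(q)$ holds for every permanent path $p$ and every open extension $q$.*

**Proof.** After the first extraction, this follows from (1). Assume it for the first $i$ extractions, and let $p^*$ be the next extracted path. Each extracted nonempty path was open just before its extraction. So the paths up to and including $p^*$ are extracted in non-decreasing order of $c_1$, and the lists are sorted by $c_1$. It remains to show $c_1(p^*)\le c_1(q)$ for every extension $q$ that is open after $p^*$ is extracted.

If $q$ extends $p^*$, use (1). Otherwise $q=p\circ a$, with $a=(u,v)$, was already open after iteration $i$. Consider the last of the first $i$ iterations that extracts $p$ or a $v$-path. As in Lemma 2, it leaves a $v$-path in $Q$, and this path has first cost at most $c_1(q)$. Indeed, either Step 3 processes $q$ itself, or Step 2 finds a candidate $p'\circ a$ with $p'$ no later than $p$ in $L_u$, and then $c_1(p'\circ a)\le c_1(q)$ by FIFO. Replacements in $Q$ do not raise the first cost, and $p^*$ is lexicographically least in $Q$. Hence $c_1(p^*)\le c_1(q)$. □

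Write $\operatorname{pos}(p)$ for $\operatorname{pos}(c(p))$. By Lemma 3, an extension $q$ ending at $v$ is closed if and only if $\operatorname{pos}(p)\le\operatorname{pos}(q)$ for some $p\in L_v$. Extensions are appended to $L_v$ only while open, which has two consequences.

- The paths in $L_v$ have pairwise distinct values of $\operatorname{pos}$.
- For $d=2$, these values strictly decrease along $L_v$. An extension $q$ ending at $v$ is therefore closed exactly if $L_v$ is nonempty and its last path $p$ has $\operatorname{pos}(p)\le\operatorname{pos}(q)$.

Thus the constant time test for $d=2$ produces the same run as the full test, and Theorem 1 applies to it.

**Remark 2.** *Algorithm 4 of [1] writes this shortcut with $\preceq_{\rm pos}$. We read it as a comparison of $\operatorname{pos}$ values only. If first costs were compared as well, a closed extension with smaller first cost than the last path of $L_v$ would be readmitted, and the algorithm could cycle. Even under that literal reading, every terminating run gives the cover of Theorem 1, because the second part of Lemma 2 only requires that no open extension is rejected.*

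**Theorem 2.** *Consider an admissible instance, a fixed $d$ and $0<\varepsilon\le1$. Let $\Gamma\ge1$ satisfy $c_j(p)\le\Gamma c_j^{\min}$ for all simple paths $p$ and all $j\ge2$, and put*
$$\mathcal T:=\Big(1+\frac n\varepsilon\log_2\Gamma\Big)^{d-1}.$$
*Then $|L_v|\le\mathcal T$ for all $v$. If comparisons and evaluations of the arc costs and of $\operatorname{pos}$ take constant time, the MD-FPTAS runs in time $\mathcal O((n\log n+m\mathcal T)\mathcal T)$, and in time $\mathcal O((n\log n+m)\mathcal T)$ for $d=2$. For rational input, $\Gamma$ can be chosen with $\log\Gamma$ polynomial in the input length.*

**Proof.** By Lemma 2, $L_s$ contains only the empty path. For every other permanent path, $\operatorname{pos}_j$ is an integer between $1$ and $1+\log_r\Gamma$. Since $\log_2(1+\varepsilon)\ge\varepsilon$, we have $\log_r\Gamma\le\frac n\varepsilon\log_2\Gamma$. The values of $\operatorname{pos}$ in $L_v$ are distinct, so $|L_v|\le\mathcal T$.

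There are thus at most $n\mathcal T$ extractions. A Fibonacci heap [14] performs each in amortized time $\mathcal O(\log n)$, and each insertion or key decrease in amortized constant time. An arc $(u,v)$ causes $|L_u|$ tests in Step 3. In Step 2, it causes at most $|L_u|$ tests that advance its pointer and at most $|L_v|$ that do not. This makes $\mathcal O(m\mathcal T)$ tests, each taking time $\mathcal O(\mathcal T)$, or constant time if $d=2$.

Finally, let $K:=\max_{a,\,j\ge2}\hat c_{a,j}(1)\ge1$. By FIFO and the monotone ratio from Lemma 1, we have $\hat c_{a,j}(\tau)\le K\max\{1,\tau\}$ for $j\ge2$. Every simple path therefore satisfies $c_j(p)\le K^{n-1}\max\{1,\tau_{0,j}\}$. As $c_j^{\min}$ is attained at zero or at a breakpoint, this gives a $\Gamma$ with polynomial $\log\Gamma$. □

If $\tau_0=0$ and $c_{a,j}\le Cc_j^{\min}$ for all $a$ and $j\ge2$, one may take $\Gamma=nC$. This recovers the bounds stated for the MD-FPTAS in ([1], Table 2).

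## 4. Conclusions

On admissible instances, the guarantee of the MD-FPTAS follows from two independent facts. The arcs do not amplify relative errors (Lemma 1), and the output matches each of its one-arc extensions up to one rounding step (Lemma 2). The first concerns only the cost functions, and the second uses nothing about them except that costs never decrease along a path. One chain of inequalities combines the two. The lexicographic queue order is needed only for the running time and the fast biobjective test.
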